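\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Products of Sparse Stochastic Matrices: Largest Consensus Classes and Convergence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A consensus class is a set of $n\times n$ stochastic matrices whose compact subsets all lead to consensus under arbitrary switching. The Sarymsakov class is the classical example, and larger classes have been sought by adding matrices to it. In this paper, a class is measured by its share of the zero patterns with $d$ positive entries in each row, where $d$ is fixed, $n\to\infty$, and the diagonal is unconstrained. We show that every consensus class containing the Sarymsakov class has a vanishing share. In contrast, replacing the sum of two cardinalities in Sarymsakov's condition by their product gives a consensus class, closed under multiplication, whose share tends to one for every $d\geq3$. The largest possible share is $1-(\frac12+o(1))\binom nd^{2-d}$ for $d\geq3$, and it tends to zero for $d\leq2$. We also determine the exponent of the convergence time. For $d\geq3$ and positive entries at least $\delta\leq1/d$, arbitrary switching within a suitable set of almost all patterns halves the disagreement in $n^{\nu+o(1)}$ steps, where $\nu=\log_{d-1}(1/\delta)-1$. No set of patterns with a share bounded away from zero has a smaller exponent.
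\end{abstract}

\section{Introduction}

In a consensus process, each of $n$ agents repeatedly replaces its value by a weighted average of the values it receives \cite{De74,JaLiMo03,CaMoAn08}. In discrete time the process takes the form
\begin{equation}\label{eq:system}
x(k+1)=P(k)x(k),\quad k\geq1,
\end{equation}
with stochastic matrices $P(k)$. A set $\mathcal P$ of such matrices is a \emph{consensus set} if $P(k)\cdots P(1)$ tends to a rank-one matrix for every sequence drawn from $\mathcal P$. The study of these sets goes back to Sarymsakov \cite{Sa61} and Wolfowitz \cite{Wo63}, and recognizing them is NP-hard \cite{BlOl14}. One therefore looks for conditions that can be imposed on each matrix separately. We call a set of stochastic matrices a \emph{consensus class} if each of its compact subsets is a consensus set. Xia, Liu, Cao, Johansson, and Ba\c{s}ar \cite{XiLi15} asked for the largest consensus class.

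Among matrices with positive diagonals, the answer is the class of matrices with rooted graphs; see \cite{CaMoAn08,OfMo26}. Without this assumption, the standard example is the Sarymsakov class \cite{Se79,Ha02}. It was enlarged in \cite{XiLi15,XiLi19} by adjoining particular matrices or patterns, and recently by Hsu \cite{Hs26}, whose almost Sarymsakov class is a substantially more flexible extension. These works compare classes by inclusion. They leave open how large a consensus class can be, and how much of what is possible has been achieved.

In this paper, we answer these questions asymptotically for networks in which each agent listens to a fixed number $d$ of agents. The size of a class is taken to be its \emph{share} of the $\binom nd^n$ zero patterns with $d$ positive entries per row. For fixed $d$ and $n\to\infty$, we obtain the following results.
\begin{enumerate}
\item Every consensus class that contains the Sarymsakov class has a share tending to zero (Theorem \ref{thm:enlarge}). This covers all possible enlargements, including those just mentioned.
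\item For $d\geq3$, the class $\mathcal M$ obtained by using a product instead of a sum in Sarymsakov's condition omits only a fraction $(1+o(1))\binom nd^{2-d}$ of the patterns. This is asymptotically the least that can be omitted by a consensus class that does not depend on the labels of the agents. If labels may be used, the omitted fraction can be halved, and no further. For $d\leq2$, every consensus class has a share tending to zero (Theorem \ref{thm:size}).
\item For $d\geq3$ and weights bounded below by $\delta$, the best worst-case convergence time of a set of patterns with a nonvanishing share is $n^{\nu+o(1)}$, where $\nu=\log_{d-1}(1/\delta)-1$ (Theorem \ref{thm:time}).
\end{enumerate}
Thus, once a vanishing fraction of the networks with three neighbors per agent is excluded, an adversary may switch freely among the rest and still cannot prevent consensus. With equal weights the disagreement is then halved in about $n^{0.585}$ steps.

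The third result should be compared with the known behavior of (\ref{eq:system}). Its convergence time can be exponential in $n$, even for equal weights \cite{OlTs13,ChFuNo15}. Polynomial bounds are usually derived from fixed degrees in undirected graphs, or more generally from a common stationary distribution \cite{OlTs13,SaZa19}; fast convergence under connectivity and expansion assumptions is studied in \cite{ChNi11}. We assume no symmetry, no self-loops, and no common stationary distribution. Our upper bound uses the familiar principle that supports grow under expansion until they overlap. The matching lower bound holds for every large set of patterns, however it is chosen.

The paper proceeds as follows. Section \ref{se:pre} fixes notation. Section \ref{se:class} introduces the class $\mathcal M$ and treats enlargements of the Sarymsakov class. Section \ref{se:size} determines the largest share, and Section \ref{se:time} the convergence time. Section \ref{se:conclusion} closes with open questions.

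\section{Preliminaries}\label{se:pre}

Let $\mathcal N=\{1,\ldots,n\}$. For a stochastic matrix $P=(p_{ij})$ and $A\subseteq\mathcal N$, the set of consequent indices is
$$F_P(A)=\{j:\ p_{ij}>0\text{ for some }i\in A\}.$$
We call $F_P(i)$ the \emph{support} of row $i$, and drop the subscript when the matrix is clear. One has $F_{PQ}(A)=F_Q(F_P(A))$. Two nonempty sets $A,B$ are \emph{separated} by $P$ if $F_P(A)\cap F_P(B)=\emptyset$. Separated sets are necessarily disjoint.

A matrix is \emph{scrambling} if it separates no pair. It belongs to the \emph{Sarymsakov class} $\mathcal S_1$ if every separated pair satisfies
\begin{equation}\label{eq:sarym}
|F_P(A)|+|F_P(B)|>|A|+|B|.
\end{equation}
The class $\mathcal W$ of \cite{XiLi15} is defined by the same condition with $\geq$ in place of $>$.

The coefficient of ergodicity is
$$\chi(P)=\tfrac12\max_{i,j}\sum_v|p_{iv}-p_{jv}|=1-\min_{i,j}\sum_v\min\{p_{iv},p_{jv}\}.$$
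It is submultiplicative, and it is the best factor by which $P$ contracts the disagreement $\max_ix_i-\min_ix_i$ \cite{Se79}. We use two standard facts.

\begin{lemma}\label{lm:basic}
\begin{enumerate}
\item A compact set is a consensus set if, for some $k$, all products of $k$ of its members are scrambling \cite{XiCa14}.
\item If a product $R$ of members of $\mathcal C$ satisfies $F_R(A)\subseteq A$ and $F_R(B)\subseteq B$ for two disjoint nonempty sets $A,B$, then $\mathcal C$ is not a consensus class.
\end{enumerate}
\end{lemma}

The second statement holds because every power of $R$ separates $A$ and $B$.

\begin{definition}
A \emph{$d$-pattern} is a list $(F(1),\ldots,F(n))$ of $d$-element subsets of $\mathcal N$. The \emph{share} of a set of $d$-patterns is its cardinality divided by $\binom nd^n$. For a set $\mathcal C$ of stochastic matrices, $\sigma_d(\mathcal C)$ is the share of the $d$-patterns that occur as the list of row supports of at least one member of $\mathcal C$.
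\end{definition}

The classes constructed below contain every matrix with an admitted pattern. The upper bounds on $\sigma_d$ apply even to classes that restrict the weights. A class is \emph{anonymous} if it is invariant under $P\mapsto\Pi P\Pi^T$ for all permutation matrices $\Pi$.

Shares are probabilities for the \emph{random $d$-pattern}, whose row supports are independent and uniformly distributed. Throughout, $d$ is fixed, $n$ is large, and ``with high probability'' means with probability $1-o(1)$. We use McDiarmid's inequality \cite{Mc89}: if changing one row changes a quantity $Z$ by at most $c$, then $\Pr(|Z-\mathbb EZ|\geq t)\leq2\exp(-2t^2/(c^2n))$.

\begin{lemma}\label{lm:typical}
Fix a $d$-element set $D$, and condition the random $d$-pattern on the event that at most $d$ prescribed rows have support $D$. With high probability, at most $\sqrt n/2$ row supports meet $D$, and at least $2\sqrt n$ columns are zero.
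\end{lemma}

{\it Proof:} The first quantity has mean at most $d+d^2$, so Markov's inequality applies. The second has mean $(e^{-d}+o(1))n$ and changes by at most $d$ when a row is changed. \hfill$\Box$

\section{A multiplicative Sarymsakov class}\label{se:class}

Condition (\ref{eq:sarym}) asks that one particular function of a pair of disjoint sets increase for as long as the pair stays separated. Sarymsakov's argument works for any such function, as is also clear from the combinatorial criterion of \cite{BlOl14}. Let $\phi$ map pairs of disjoint nonempty sets into a totally ordered set. Let $\mathcal S(\phi)$ consist of the stochastic matrices for which
$$\phi(F_P(A),F_P(B))>\phi(A,B)$$
for every separated pair.

\begin{lemma}\label{lm:potential}
The set $\mathcal S(\phi)$ is closed under multiplication and is a consensus class. If $\phi$ takes at most $q$ values, every product of $q$ of its members is scrambling.
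\end{lemma}

{\it Proof:} If $PQ$ separates $A,B$, then $P$ separates $A,B$ and $Q$ separates $F_P(A),F_P(B)$. Hence $\phi$ increases strictly at each factor of a product that separates a pair. This gives closure, and shows that a product of $q$ factors separates no pair. Lemma \ref{lm:basic} completes the proof. \hfill$\Box$

\subsection{The class $\mathcal M$}

\begin{definition}
A stochastic matrix $P$ belongs to $\mathcal M$ if every pair $A,B$ separated by $P$ satisfies
\begin{equation}\label{eq:M}
|F_P(A)|\cdot|F_P(B)|>|A|\cdot|B|.
\end{equation}
\end{definition}

\begin{proposition}\label{pro:M}
Let $n\geq2$. The set $\mathcal M$ is an anonymous consensus class and is closed under multiplication. Every product of $\lfloor n^2/4\rfloor$ of its members is scrambling, and membership is preserved when row supports are enlarged. Moreover, $\mathcal M$ contains all scrambling matrices, and all Sarymsakov matrices that have a positive diagonal or are doubly stochastic.
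\end{proposition}

{\it Proof:} Apply Lemma \ref{lm:potential} to $\phi(A,B)=|A||B|$. Enlarging supports creates no new separated pair and does not decrease the left side of (\ref{eq:M}). If $P$ has a positive diagonal or is doubly stochastic, then $|F_P(A)|\geq|A|$ for all $A$, so (\ref{eq:sarym}) implies (\ref{eq:M}). \hfill$\Box$

\begin{example}
Let $n=6$. Suppose that row 1 of $P$ has support $\{1,2\}$ and all other rows have support $\{3,4,5\}$. A separated pair consists of $\{1\}$ and a set of at most five rows. Since $2\cdot3>1\cdot5$ but $2+3<1+5$, one has $P\in\mathcal M\setminus\mathcal W$. Conversely, let rows 1 and 2 of $Q$ have support $\{1\}$, rows 3, 4 and 5 support $\{2,\ldots,6\}$, and row 6 full support. Then $Q\in\mathcal S_1\setminus\mathcal M$. \hfill$\Box$
\end{example}

\subsection{Classes that contain the Sarymsakov class}

Giving up some Sarymsakov matrices, as $\mathcal M$ does, cannot be avoided.

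\begin{theorem}\label{thm:enlarge}
Every consensus class that contains $\mathcal S_1$ is a subset of $\mathcal W$. For every fixed $d\geq1$, $\sigma_d(\mathcal W)\to0$ as $n\to\infty$.
\end{theorem}

{\it Proof:} The first assertion uses the matrix constructed in \cite[Lemma 3]{XiLi15}. Let $P\notin\mathcal W$, and let $A,B$ be a separated pair with $|F_P(A)|+|F_P(B)|<|A|+|B|$. Choose a stochastic matrix $Q$ whose rows in $F_P(A)$ have support $A$, whose rows in $F_P(B)$ have support $B$, and whose other rows are positive. A pair separated by $Q$ consists of a subset of $F_P(A)$ and a subset of $F_P(B)$, and its consequent sets are $A$ and $B$. Hence $Q\in\mathcal S_1$. Since $F_{PQ}(A)=A$ and $F_{PQ}(B)=B$, no consensus class contains both $P$ and $Q$.

For the second assertion, take $B=\{1\}$ in the random $d$-pattern, and let $A$ be the set of rows whose supports avoid $F(1)$. By Lemma \ref{lm:typical}, with high probability $|A|+|B|\geq n-\sqrt n/2$ and $|F(A)|+|F(B)|\leq n-2\sqrt n$. \hfill$\Box$

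The obstruction is the presence of agents to whom nobody listens. They make a very large set shrink by more than a single row can gain. The product in (\ref{eq:M}) compares relative changes instead, and is not affected in this way.

\section{Largest consensus classes}\label{se:size}

Let $\beta_n=\binom nd^{2-d}$, which is of order $n^{-d(d-2)}$.

\begin{theorem}\label{thm:size}
Fix $d$ and let $n\to\infty$.
\begin{enumerate}
\item If $d\geq3$, then $\sigma_d(\mathcal M)=1-(1+o(1))\beta_n$, and every anonymous consensus class has share at most $1-(1-o(1))\beta_n$.
\item If $d\geq3$, the maximum of $\sigma_d$ over all consensus classes is $1-(\frac12+o(1))\beta_n$. This asymptotic value is attained by a class that is closed under multiplication.
\item If $d\leq2$, the maximum of $\sigma_d$ over all consensus classes tends to zero.
\end{enumerate}
\end{theorem}

The lower bounds on the share rest on an expansion property of random patterns, and the upper bounds on a symmetry argument. We develop these in the next three subsections and then prove the theorem. For a nonempty set $A$ of rows, define its \emph{density}
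$$\rho(A)=|A|/|F(A)|,$$
so that (\ref{eq:M}) reads $\rho(A)\rho(B)<1$.

\subsection{An entropy inequality}

Put $\eta(x)=-x\ln x$ and
$$\lambda(x)=\frac{\eta(1-x)}x=1-\sum_{j\geq1}\frac{x^j}{j(j+1)},\qquad0<x\leq1.$$
The function $\lambda$ is concave, and $2\lambda(x)\leq2-x$. For $p>0$, let
$$H(p)=\max_{0<x\leq1}\{p\ln x+2\lambda(x)\}.$$
Then $H$ is convex and nonincreasing. The maximum is attained at the positive root of $1-x=e^{-(1+p/2)x}$. For $p=\frac23,1,\frac43,2$, this root is $0.45439\ldots$, $0.58281\ldots$, $0.67575\ldots$, $0.79681\ldots$, respectively, and
\begin{equation}\label{eq:H}
H(\tfrac23)<0.9292,\quad H(1)<0.7118,\quad H(\tfrac43)<0.5583,\quad H(2)<0.3585.
\end{equation}

Let $\pi_1=1-e^{-3}$ and $\pi_2=1-4e^{-3}$. For $j=1,2$, define
\begin{align*}
\kappa_j(\tau)&=2(1+\tau)\ln(1+\tau)-(1-\tau)\ln(1-\tau)-6\tau+(1-\tau)\ln\pi_j,\\
G_j(x,\tau)&=x\big[(1+3\tau)\ln x+\kappa_j(\tau)\big].
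\end{align*}
Direct evaluation gives
\begin{equation}\label{eq:kappa}
\begin{aligned}
\kappa_2(0)&<-0.2220,&\qquad\kappa_2(\tfrac19)&<-0.5252,\\
\kappa_1(0)&<-0.0510,&\kappa_1(-\tfrac19)&<0.2835.
\end{aligned}
\end{equation}

\begin{lemma}\label{lm:entropy}
\begin{enumerate}
\item Let $0\leq\tau\leq\frac19$, $x,y>0$ and $x+y\leq1$. At least one of the following numbers is negative:
\begin{align*}
E_1&=G_2(x,\tau)+2\eta(1-x),\\
E_2&=G_1(y,-\tau)+2\eta(1-y),\\
E_3&=G_2(x,\tau)+G_1(y,-\tau)+2\eta(1-x-y).
\end{align*}
\item For $0<x\leq\frac9{10}$,
$$G_2(x,\tfrac19)+2\eta(1-x)-(1-\tfrac{10}9x)(\tfrac89x)^3<0.$$
\end{enumerate}
\end{lemma}

{\it Proof:} (1) On $[-\frac19,\frac19]$, the second derivative $\kappa_j''=2/(1+\tau)-1/(1-\tau)$ lies between $0$ and $1.4$. Taylor's formula gives, for $0\leq\tau\leq\frac19$,
$$\kappa_2(\tau)\leq-0.222-2.778\tau+0.7\tau^2,\qquad\kappa_1(-\tau)\leq-0.051+2.949\tau+0.7\tau^2.$$
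Convexity in $\tau$, together with the endpoint values (\ref{eq:H}) and (\ref{eq:kappa}), gives
\begin{equation}\label{eq:chords}
H(1+3\tau)+\kappa_2(\tau)\leq0.49-4.1\tau,\qquad H(1-3\tau)+\kappa_1(-\tau)\leq0.661+5\tau.
\end{equation}

Suppose that $E_1\geq0$ and $E_2\geq0$. As functions of $x$ and $y$, respectively, both are negative near zero. Let $x_0\leq x$ and $y_0\leq y$ be their smallest positive zeros. We claim that
\begin{equation}\label{eq:zeros}
x_0>x_*:=0.2(1+9\tau),\qquad y_0>y_*:=0.152(1-8.2\tau).
\end{equation}

For an argument $t\leq x_*$, the quotient $E_1/t$ is at most $(1+3\tau)\ln t+\kappa_2(\tau)+2-t$, which increases with $t$. The inequality $\ln(1+u)\leq u/\sqrt{1+u}$ shows that $(1+3\tau)\ln(1+9\tau)\leq9\tau$. Using $\ln0.2<-1.609$, the bound at $t=x_*$ is at most
$$-0.031-0.405\tau+0.7\tau^2<0.$$
Similarly, for $t\leq y_*$, the quotient $E_2/t$ is at most the increasing function $(1-3\tau)\ln t+\kappa_1(-\tau)+2-t$. The inequality $\ln(1-u)\leq-u/(1-u/2)$ shows that $(1-3\tau)\ln(1-8.2\tau)\leq-8.2\tau-9\tau^2$. Using $\ln0.152<-1.8838$, the bound at $t=y_*$ is at most
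$$-0.0868+1.65\tau-8.3\tau^2,$$
which is negative because its discriminant is negative. This proves (\ref{eq:zeros}).

On a segment where $x+y$ is constant, $E_3$ is convex. It therefore suffices to prove $E_3<0$ when $y=y_0$ or $x=x_0$.

{\it Case (a): $y=y_0$.} Substitute $G_1(y_0,-\tau)=-2\eta(1-y_0)$ and $x=(1-y_0)u$, where $0<u\leq1$. Then
\begin{align*}
E_3/x&=(1+3\tau)\ln u+2\lambda(u)+\kappa_2(\tau)+3(1+\tau)\ln(1-y_0)\\
&\leq0.49-4.1\tau-3(1+\tau)(y_*+y_*^2/2).
\end{align*}
Expanding, $3(1+\tau)(y_*+y_*^2/2)\geq0.4906-3.82\tau-2\tau^2\geq0.4906-4.05\tau$. Hence $E_3<0$.

{\it Case (b): $x=x_0$.} The same substitution, with the roles exchanged, gives
$$E_3/y\leq0.661+5\tau+3(1-\tau)\ln(0.8-1.8\tau).$$
Since $\ln(0.8-1.8\tau)\leq-0.223-2.25\tau$, the last term is at most $-0.669-5.3\tau$. Hence $E_3<0$.

(2) After division by $x$, the expression is $f(x)-w(x)$, where
$$f(x)=\tfrac43\ln x+2\lambda(x)+\kappa_2(\tfrac19),\qquad w(x)=(1-\tfrac{10}9x)(\tfrac89)^3x^2\geq0.$$
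The concave function $f$ has its maximum, which is less than $0.034$, inside $[0.55,0.8]$. Both $f(0.55)$ and $f(0.8)$ are less than $-0.015$, so $f<0$ outside this interval. The function $w$ is log-concave and exceeds $0.049$ at both endpoints, hence on the whole interval. \hfill$\Box$

\subsection{Expansion of random patterns}

Small sets are handled by the usual union bound for lossless expanders; see \cite{HoLiWi06}.

\begin{lemma}\label{lm:small}
Let $1\leq\mu<d-1$. There is $\theta_0>0$ with the following property. For $1\leq b_0\leq\theta_0n$, let $p(b_0)$ be the probability that some set $A$ with $b_0\leq|A|\leq\theta_0n$ has $|F(A)|\leq\mu|A|$. Then $p(b_0)\leq2^{1-b_0}$, and $p(b_0)=O(n^{-(d-1-\mu)b_0})$ for fixed $b_0$.
\end{lemma}

{\it Proof:} Put $\gamma=d-1-\mu$ and $\Lambda=(ed)^d$. Choose $\theta_0\leq1/d$ with $\Lambda(e\theta_0)^\gamma\leq\frac12$. For $b\leq\theta_0n$ and $v=\lfloor\mu b\rfloor$, the expected number of such sets of size $b$ is at most
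$$\binom nb\binom nv\Big(\frac vn\Big)^{db}\leq\big[\Lambda(b/n)^\gamma\big]^b=:t_b.$$
In this range $t_b\leq2^{-b}$ and $t_{b+1}/t_b\leq\frac12$. Hence $p(b_0)\leq2t_{b_0}$. \hfill$\Box$

Large sets need not expand, and their density can exceed one. The key point is that a dense set leaves no room for a second one. As in work on cores of random hypergraphs \cite{FoPa10}, we pass to a subset with a minimum-degree property before taking first moments. Let
$$\bar\rho=(d+2)/(d+1).$$

\begin{lemma}\label{lm:large}
Let $d\geq3$. For every sufficiently small $\theta>0$, there are $\epsilon_0,c>0$ such that, for large $n$, the random $d$-pattern has the following properties with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item $\rho(A)<\bar\rho$ whenever $|A|\geq\theta n$.
\item $\rho(A)\rho(B)\leq1-\epsilon_0$ whenever $A,B$ are separated and $|A|,|B|\geq\theta n$.
\end{enumerate}
\end{lemma}

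{\it Proof:} We first treat $d=3$, for which $\bar\rho=5/4$. By Lemma \ref{lm:small} with $\mu=3/2$, outside an event of exponentially small probability,
\begin{equation}\label{eq:barrier}
\rho(A)\leq\tfrac23\quad\text{whenever }\theta n\leq|A|\leq2\theta n.
\end{equation}

{\it Step 1: first moments.} Give a set $A$ the \emph{parameters} $(x,\tau)$ defined by
$$|A|=(1+\tau)xn,\qquad|F(A)|=(1-\tau)xn,$$
so that $\rho(A)=(1+\tau)/(1-\tau)$. Call $A$ \emph{$j$-covered} if each column of $F(A)$ lies in the supports of at least $j$ rows of $A$. Every set is $1$-covered.

Fix a set $A$ of $a$ rows and a set $C$ of $v$ columns, and regard each row as an ordered triple of distinct columns. The number of sequences of length $3a$ in $C$ that use each column at least $j$ times is
$$(3a)!\,[z^{3a}]\Big(\sum_{i\geq j}\frac{z^i}{i!}\Big)^v\leq(3a)!\,3^{-3a}(e^3\pi_j)^v,$$
where the coefficient is bounded by evaluating at $z=3$. Divide by $(n(n-1)(n-2))^a$ and use Stirling's formula. The probability that $A$ is $j$-covered with $F(A)=C$ is then at most
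$$n^{O(1)}(a/(en))^{3a}(e^3\pi_j)^v.$$
With $\alpha=a/n=(1+\tau)x$ and $\gamma=v/n=(1-\tau)x$, one has the identity
$$\eta(\alpha)+\eta(\gamma)+3\alpha\ln\alpha-3\alpha+3\gamma+\gamma\ln\pi_j=G_j(x,\tau).$$
Now sum over $A$ and $C$, using the entropy bound for binomial coefficients and the concavity of $\eta$. The expected number of $j$-covered sets with parameters $(x,\tau)$ is at most
\begin{equation}\label{eq:one}
n^{O(1)}\exp\big(n[G_j(x,\tau)+2\eta(1-x)]\big).
\end{equation}
If no row outside $A$ may have its support inside $F(A)$, this bound acquires the further factor $\exp(-n(1-\alpha)\gamma^3+O(1))$.

Disjoint sets of rows are independent. Using trinomial coefficients in the same way, consider separated pairs in which $A$ is $2$-covered with parameters $(x,\tau)$ and $B$ has parameters $(y,\tau')$. Their expected number is at most
\begin{equation}\label{eq:two}
n^{O(1)}\exp\big(n[G_2(x,\tau)+G_1(y,\tau')+2\eta(1-x-y)]\big).
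\end{equation}

{\it Step 2: property (1).} Assume (\ref{eq:barrier}) and suppose that (1) fails. For a set $C$ of columns, let $E(C)$ be the set of rows with supports inside $C$. Choose $C$ minimal under inclusion subject to $|E(C)|\geq\theta n$ and $|E(C)|\geq\frac54|C|$. Then $F(E(C))=C$. By (\ref{eq:barrier}), $|E(C)|>2\theta n$ and $|C|\geq\theta n$.

Let $g\leq3/\theta$ be the least number of rows of $E(C)$ that contain a given column of $C$. Deleting such a column and using minimality gives
$$|E(C)|-g<\tfrac54(|C|-1).$$
Hence $g\geq2$ and $|E(C)|=\frac54|C|+O(1)$. So $E(C)$ is $2$-covered, has parameters $x\geq\theta$ and $\tau=\frac19+O(1/n)$, and includes every row with support inside $C$. By (\ref{eq:one}) with the further factor, Lemma \ref{lm:entropy}(2), and compactness, the existence of such a set has exponentially small probability.

{\it Step 3: property (2).} Assume (\ref{eq:barrier}) and (1), and let $\epsilon_0<\theta/2$. Suppose that $A,B$ violate (2), with $\rho(A)\geq\rho(B)$. Then $\rho(A)>1-\epsilon_0$, so $|F(A)|-|A|<\epsilon_0n$.

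As long as some column of $F(A)$ lies in only one row of $A$, delete that row from $A$. This never increases $|F(A)|-|A|$. By (\ref{eq:barrier}), the size therefore never drops to $\lceil\theta n\rceil$. The process ends with a $2$-covered set $A'$ of size at least $\theta n$. If $\rho(A)\geq1$, no deletion decreases the density. Otherwise, $1/\rho(A')\leq1+\epsilon_0/\theta$. In both cases
$$\rho(A')\geq(1-\epsilon_0/\theta)\max\{1,\rho(A)\}.$$

If $\rho(A')\rho(B)>1$, delete rows from $B$ one at a time until the product is at most one. This happens while $B$ still has at least $\theta n$ rows, because $\frac54\cdot\frac23<1$. Each deletion multiplies $\rho(B)$ by at least $1-1/(\theta n)$. For large $n$, we obtain a separated pair $A',B'$ of sets of size at least $\theta n$ with
$$1-\epsilon_0/\theta\leq\rho(A')\leq\tfrac54,\qquad1-2\epsilon_0/\theta\leq\rho(A')\rho(B')\leq1.$$
Its parameters $(x,\tau,y,\tau')$ lie within $O(\epsilon_0/\theta)$ of the compact set
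$$\{x,y\geq\theta/2,\ \ x+y\leq1,\ \ 0\leq\tau\leq\tfrac19,\ \ \tau'=-\tau\}.$$

Consider the three exponents given by (\ref{eq:one}) for $A'$ with $j=2$, by (\ref{eq:one}) for $B'$ with $j=1$, and by (\ref{eq:two}). By Lemma \ref{lm:entropy}(1), their minimum is negative on this compact set. By uniform continuity, it is bounded above by a negative constant on a neighborhood of the set. For small $\epsilon_0$, each of the at most $n^4$ possible parameter values thus occurs with exponentially small probability. This settles $d=3$.

{\it Step 4: $d\geq4$.} Choosing three elements at random from each row support produces a random $3$-pattern. Separated pairs remain separated and densities do not decrease, so (2) follows from the case $d=3$.

If (1) fails, there are $a\geq\theta n$ rows with supports inside a set of $v=\lfloor a/\bar\rho\rfloor$ columns. This has probability at most $\binom na\binom nv(v/n)^{da}$. Put $\tau=1/(2d+3)$ and $a=(1+\tau)xn$, so that $v=(1-\tau)xn+O(1)$. Up to $o(1)$, the logarithm of this bound divided by $n$ is at most
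$$2\eta(x)+2\eta(1-x)+dx\ln((1-\tau)x)\leq x\Big[H(d-2)-\frac d{2d+3}\Big]\leq x\big[H(2)-\tfrac4{11}\big].$$
By (\ref{eq:H}), this is bounded above by a negative constant. \hfill$\Box$

\subsection{Reversal of templates}

We next show that a large set of patterns contains two members that undo each other on a prescribed structure.

\begin{definition}
A \emph{template} $\Gamma$ of order $m$ assigns subsets $\Gamma(i)\subseteq\{1,\ldots,m\}$ to some of the indices $i\in\{1,\ldots,m\}$. A \emph{copy} of $\Gamma$ in a pattern is a pair $(\varphi,\psi)$ of injections $\{1,\ldots,m\}\to\mathcal N$ such that
$$F(\varphi(i))\subseteq\psi(\Gamma(i))$$
whenever $\Gamma(i)$ is defined. Copies are \emph{disjoint} if the ranges of their first components are disjoint, and so are the ranges of their second components. A set of patterns \emph{reverses} $\Gamma$ if, for some $\varphi$ and $\psi$, one member has the copy $(\varphi,\psi)$ and one member has the copy $(\psi,\varphi)$.
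\end{definition}

\begin{lemma}\label{lm:reverse}
Let $\mathcal T_K$ be the set of $d$-patterns that have $K$ disjoint copies of $\Gamma$. If a set $\mathcal F$ of $d$-patterns does not reverse $\Gamma$, then
$$|\mathcal F\cap\mathcal T_1|\leq\tfrac12|\mathcal T_1|,\qquad|\mathcal F\cap\mathcal T_K|\leq\frac2{K-1}|\mathcal T_K|\quad(K\geq2).$$
\end{lemma}

{\it Proof:} Let $\mathcal D$ be the set of pairs $(\varphi,\psi)$ that are a copy of $\Gamma$ in some member of $\mathcal F$. It is disjoint from its image under $(\varphi,\psi)\mapsto(\psi,\varphi)$. So a uniformly random pair of injections lies in $\mathcal D$ with probability $p\leq\frac12$.

Assume $\mathcal T_K\neq\emptyset$, so that $Km\leq n$. Draw a uniform member of $\mathcal T_K$, select $K$ disjoint copies in it, and permute its rows and its columns by two independent uniform permutations. The resulting pattern is again uniform in $\mathcal T_K$. Its selected copies $(\varphi_k,\psi_k)$ are such that $(\varphi_k)_{k\leq K}$ and $(\psi_k)_{k\leq K}$ are independent, uniformly distributed tuples of injections with disjoint ranges. If the pattern lies in $\mathcal F$, all $K$ pairs lie in $\mathcal D$. This proves the first bound.

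For $K\geq2$, let $U$ be the symmetric Markov operator that replaces an injection by a uniform injection with a disjoint range. It annihilates functions that average to zero over the injections with each given range. On functions of the range, it is the normalized adjacency operator of the Kneser graph, whose eigenvalues are \cite{Lo79}
$$(-1)^j\binom{n-m-j}{m-j}\Big/\binom{n-m}m,\qquad0\leq j\leq m,$$
with $j=0$ corresponding to the constants. Hence $U$, and also $U\otimes U$, has norm at most $m/(n-m)\leq1/(K-1)$ on functions of mean zero.

It follows that the indicators of $(\varphi_k,\psi_k)\in\mathcal D$ have pairwise covariances at most $p(1-p)/(K-1)$. Their average has mean $p$ and variance at most $2p(1-p)/(K-1)$. By Chebyshev's inequality, it equals one with probability at most $2p/((1-p)(K-1))\leq2/(K-1)$. \hfill$\Box$

Call a template \emph{split} if it is defined everywhere and $\{1,\ldots,m\}$ has a partition into nonempty sets $I_1,I_2$ with $\Gamma(i)\subseteq I_s$ for all $i\in I_s$, $s=1,2$.

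\begin{lemma}\label{lm:split}
The patterns of a consensus class do not reverse a split template. No member of an anonymous consensus class has a copy of a split template.
\end{lemma}

{\it Proof:} If $P$ has the copy $(\varphi,\psi)$ and $Q$ has the copy $(\psi,\varphi)$, then $F_{PQ}(\varphi(I_s))\subseteq\varphi(I_s)$ for $s=1,2$. Lemma \ref{lm:basic}(2) applies.

Now let $P$ belong to an anonymous class and have the copy $(\varphi,\psi)$. Choose a permutation $\varpi$ of $\mathcal N$ with $\varpi\varphi=\psi$, and let $t$ be its order. Relabeling $P$ by $\varpi^j$ gives a member $P_j$ with the copy $(\varpi^j\varphi,\varpi^{j+1}\varphi)$. Lemma \ref{lm:basic}(2) applies to $P_0P_1\cdots P_{t-1}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:size}}

Let $d\geq3$. A \emph{block} is a set of $d$ rows with the same support. The number $Z$ of blocks satisfies
\begin{equation}\label{eq:blocks}
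\mathbb EZ=\binom nd\binom nd^{1-d}=\beta_n,\qquad\mathbb E[Z(Z-1)]=o(\beta_n).
\end{equation}
Indeed, disjoint pairs of blocks contribute at most $\beta_n^2$. Overlapping pairs with a union of size $d+j$ contribute $O(\beta_nn^{-j(d-1)})$.

{\it Blocks are the main obstruction.} Fix a small $\theta$. Let $\mathcal E$ be the event that both properties of Lemma \ref{lm:large} hold, that there is at most one block, and that every set of at most $\theta n$ rows other than a block has density at most $1/\bar\rho$. We claim that $\mathcal E$ fails with probability $o(\beta_n)$.

By Lemma \ref{lm:large} and (\ref{eq:blocks}), only the last condition needs checking. Sets with at least $2d^2$ rows contribute $O(n^{-d^2})$, by Lemma \ref{lm:small} with $\mu=3/2>\bar\rho$. For bounded $b$, the expected number of sets with $b$ rows and $v$ consequent indices is $O(n^{v-(d-1)b})$, and we must consider $d\leq v<\bar\rho b$. There is no such $v$ when $b<d$. When $b=d$, one has $v=d$ and the set is a block. When $b\geq d+1$,
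$$(d-1)b-v>(d-1-\bar\rho)(d+1)=d^2-d-3\geq d(d-2).$$
This proves the claim.

On $\mathcal E$, every set has density less than $\bar\rho$. Let $A,B$ be separated, with neither a block. If one of them has at most $\theta n$ rows, then $\rho(A)\rho(B)<\bar\rho/\bar\rho=1$. Otherwise Lemma \ref{lm:large}(2) applies. Thus
\begin{equation}\label{eq:nonblock}
\text{on }\mathcal E,\text{ every separated pair of sets that are not blocks satisfies (\ref{eq:M}).}
\end{equation}
It follows that $1-\sigma_d(\mathcal M)\leq(1+o(1))\beta_n$.

{\it A class that keeps half of the blocks.} Assign to the $d$-element sets distinct values $r(A)\in[d,d+1)$. Put $r(A)=|A|$ if $|A|<d$, and $r(A)=d+1$ if $|A|>d$. Let
$$\phi(A,B)=\big(\min\{r(A),r(B)\},\ |A||B|\big),$$
ordered lexicographically. By Lemma \ref{lm:potential}, $\mathcal S(\phi)$ is a consensus class closed under multiplication.

Suppose that $\mathcal E$ holds and that the block $B_0$, if there is one, satisfies $r(F(B_0))>r(B_0)$. Then $r(F(A))>r(A)$ whenever $|A|\leq d$. Also $|F(A)|>d$ whenever $|A|>d$, since otherwise $A$ would contain two blocks. For a separated pair with $\min\{|A|,|B|\}\leq d$, the first coordinate of $\phi$ therefore increases. For any other separated pair, the first coordinate stays equal to $d+1$, and the second increases by (\ref{eq:nonblock}). So the pattern belongs to $\mathcal S(\phi)$.

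The support of a block is uniformly distributed. Hence the expected number of blocks with $r(F(B_0))\leq r(B_0)$ is $(\frac12+o(1))\beta_n$, and
$$1-\sigma_d(\mathcal S(\phi))\leq(\tfrac12+o(1))\beta_n.$$

{\it Upper bounds for $d\geq3$.} Put $a=\lfloor n-\sqrt n\rfloor$. Let $\Gamma$ be the split template with $|I_1|=a$, $|I_2|=d$, and $\Gamma(i)=I_s$ for $i\in I_s$.

Call a block $B$ \emph{typical} if the conclusions of Lemma \ref{lm:typical} hold with $D=F(B)$. In that case there is a set $A$ of $a$ rows whose supports avoid $D$. Since $|F(A)|\leq n-2\sqrt n$, the set $F(A)$ is contained in a set of $a$ columns disjoint from $D$. So a pattern with a typical block has a copy of $\Gamma$.

The expected number of typical blocks is $(1-o(1))\beta_n$. By (\ref{eq:blocks}) and Bonferroni's inequality, $\mathcal T_1$ has share at least $(1-o(1))\beta_n$. By Lemmas \ref{lm:reverse} and \ref{lm:split}, a consensus class omits at least half of $\mathcal T_1$, and an anonymous one omits all of it. Parts (1) and (2) follow.

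{\it The case $d\leq2$.} By Lemmas \ref{lm:reverse} and \ref{lm:split}, for every split template and every $K\geq2$, every consensus class $\mathcal C$ satisfies
\begin{equation}\label{eq:smalld}
\sigma_d(\mathcal C)\leq\Pr(\text{the pattern is not in }\mathcal T_K)+\frac2{K-1}.
\end{equation}
For $d=1$, take $m=2$ and $\Gamma(i)=\{i\}$. With high probability at least $2K$ columns are nonzero, and then the pattern lies in $\mathcal T_K$.

For $d=2$, view the rows as $n$ random edges on the $n$ columns. Let $\Gamma$ describe two disjoint cycles of length $\ell\geq3$, which is a split template. The expected number of $\ell$-cycles is
$$\frac{(n(n-1)\cdots(n-\ell+1))^2}{2\ell\binom n2^\ell}\ \longrightarrow\ \frac{2^\ell}{2\ell}.$$
Two distinct cycles with a common vertex form a graph with more edges than vertices, so the expected number of such pairs is $O(1/n)$. The expected number of ordered vertex-disjoint pairs tends to $(2^\ell/(2\ell))^2$. Thus the variance also tends to $2^\ell/(2\ell)$, and with high probability all $\ell$-cycles are disjoint. By Chebyshev's inequality, the upper limit of the probability in (\ref{eq:smalld}) tends to zero as $\ell\to\infty$.

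In both cases, letting $K\to\infty$ proves part (3). \hfill$\Box$

The agents need not have equally many neighbors.

\begin{corollary}
Let the row supports be independent, with the $i$th one uniform among the sets of a prescribed size $d_i$, where $3\leq d_i\leq n$. Then the pattern belongs to $\mathcal M$ with probability $1-O(n^{-3})$, uniformly in the $d_i$.
\end{corollary}

{\it Proof:} Choose three random elements of each support, and apply Theorem \ref{thm:size}(1) and Proposition \ref{pro:M}. \hfill$\Box$

\section{Convergence time}\label{se:time}

\begin{definition}
Let $\mathcal F$ be a set of $d$-patterns and $0<\delta\leq1/d$. The \emph{convergence time} $T_\delta(\mathcal F)$ is the least $k$ such that $\chi(P_1\cdots P_k)\leq\frac12$ for all stochastic matrices $P_1,\ldots,P_k$ with patterns in $\mathcal F$ and positive entries at least $\delta$. It is infinite if there is no such $k$.
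\end{definition}

Under arbitrary switching among these matrices, system (\ref{eq:system}) reduces the disagreement by a factor $2^{-j}$ in $jT_\delta(\mathcal F)$ steps.

\begin{theorem}\label{thm:time}
Fix $d\geq3$, $0<\delta\leq1/d$ and $\epsilon>0$, and let
$$\nu=\frac{\ln(1/\delta)}{\ln(d-1)}-1.$$
\begin{enumerate}
\item There are sets $\mathcal F_n$ of $d$-patterns, invariant under permutations of rows and of columns, whose share tends to one and for which $T_\delta(\mathcal F_n)\leq n^{\nu+\epsilon}$ for large $n$. Moreover, for some $k=O(\log n)$, all products of $k$ matrices with patterns in $\mathcal F_n$ are scrambling.
\item For every $c>0$ and all large $n$, every set $\mathcal F$ of $d$-patterns with share at least $c$ satisfies $T_\delta(\mathcal F)\geq n^{\nu-\epsilon}$. The bound is already forced by alternating two matrices.
\end{enumerate}
\end{theorem}

For equal weights, $\nu=\log_{d-1}d-1$. This is approximately $0.585$ for $d=3$ and $0.262$ for $d=4$.

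\subsection{Proof of the upper bound}

Choose $\mu\in(1,d-1)$ with $\log_\mu(1/\delta)<\nu+1+\epsilon/2$. Fix a small $\theta$, and take $\epsilon_0$ from Lemma \ref{lm:large} applied with $\theta/2$. Choose $\xi\in(0,\theta/2)$ and then $\zeta>0$ so small that
$$\frac{(1-\xi/\theta)^2}{1-\epsilon_0}\geq1+\frac{\epsilon_0}2,\qquad4(d\zeta)^\xi<1.$$
Let $\mathcal F_n$ consist of the $d$-patterns with the following properties:
\begin{itemize}
\item[(a)] $|F(A)|\geq\mu|A|$ whenever $|A|\leq2\theta n$;
\item[(b)] $\rho(A)\rho(B)\leq1-\epsilon_0$ for separated sets with $|A|,|B|\geq\theta n/2$;
\item[(c)] every set of at most $\zeta n$ columns meets the supports of fewer than $\xi n$ rows.
\end{itemize}
These properties are invariant under permutations of rows and of columns. Properties (a) and (b) hold with high probability by Lemmas \ref{lm:small} and \ref{lm:large}. Property (c) fails with probability at most $4^n(d\zeta)^{\xi n}=o(1)$.

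Let $P_1,P_2,\ldots$ have patterns in $\mathcal F_n$, and let $A_t$ and $B_t$ be the supports of two given rows of $P_1\cdots P_t$. By (a), $|A_{t+1}|\geq\mu\min\{|A_t|,\theta n\}$, and likewise for $B_t$. So both sets have size at least $\theta n$ for all $t\geq\ell:=\lceil\log_\mu n\rceil$.

Suppose that $t\geq\ell$ and $|A_{t+1}\cap B_{t+1}|\leq\zeta n$. Remove from $A_t$ and $B_t$ all rows whose supports in $P_{t+1}$ meet this intersection. By (c), each set keeps at least a fraction $1-\xi/\theta$ of its elements. The remaining sets are separated by $P_{t+1}$, so (b) gives
$$|A_{t+1}||B_{t+1}|\geq(1+\epsilon_0/2)|A_t||B_t|.$$
The product $|A_t||B_t|$ lies between $\theta^2n^2$ and $n^2$. Hence there is a constant $\ell_0$ such that $|A_t\cap B_t|>\zeta n$ for some $t\leq k:=\ell+\ell_0$. In particular, every product of $k$ factors is scrambling.

If the positive entries of the factors are at least $\delta$, those of $P_1\cdots P_t$ are at least $\delta^t\geq\delta^k$. Multiplication on the right by a stochastic matrix does not increase the $\ell_1$ distance between two rows. Therefore
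$$\chi(P_1\cdots P_k)\leq1-\zeta n\delta^k.$$
Submultiplicativity now gives
$$T_\delta(\mathcal F_n)\leq k\big\lceil1/(\zeta n\delta^k)\big\rceil=O\big(n^{\log_\mu(1/\delta)-1}\log n\big),$$
which is at most $n^{\nu+\epsilon}$ for large $n$. \hfill$\Box$

\begin{remark}
The proof only uses entries on the pattern. The same bound thus holds for all stochastic matrices whose entries are at least $\delta$ on some pattern from $\mathcal F_n$. They may have self-loops or other additional positive entries.
\end{remark}

\subsection{Proof of the lower bound}

Most sparse patterns contain many agents to whom a large, but constant, number of others listen. We arrange these agents into a template that confines a random walk for a long time, and then apply Lemma \ref{lm:reverse}.

{\it Step 1: the template.} Choose $\mu\in(d-1,d]$ close to $d-1$, and $\epsilon_1>0$ small, so that
$$\omega:=\frac{1-\epsilon_1}{(d-1)\delta}>1,\qquad\frac{\ln\omega}{\ln\mu}>\nu-\frac\epsilon2.$$
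Choose positive integers $R$ and $\Delta$ with
$$\omega^{-R}\leq\epsilon_1,\qquad\Delta\geq d^{R+1},\qquad\Delta\Big(1-\frac{d-1}\mu\Big)\geq d^R.$$
Define $s_0=1$ and $s_{j+1}=\lceil\mu s_j\rceil$. Then $\mu s_j\leq s_{j+1}\leq ds_j$. Also $s_{j+1}+1\leq\mu(s_j+1)$, so $s_j<2\mu^j$.

Let $h=\lfloor\log_\mu(n/\ln^2n)\rfloor$, and take disjoint \emph{levels} $L_0,\ldots,L_h$ with $|L_j|=\Delta s_j$. For $j<h$, divide $L_j$ into $s_j$ groups of size $\Delta$. Assign to each group one \emph{hub} in $L_{\max\{j-R,0\}}$, and to each of its members $d-1$ \emph{leaves} in $L_{j+1}$.

All hubs and leaves can be chosen distinct. Level $L_0$ receives no leaves and at most $s_0+\cdots+s_R\leq d^{R+1}\leq\Delta$ hubs. For $j\geq1$, the number of leaves and hubs that $L_j$ receives is at most
$$(d-1)\Delta s_{j-1}+s_{j+R}\leq\Big(\frac{d-1}\mu\Delta+d^R\Big)s_j\leq|L_j|.$$

For $i\notin L_h$, let $\Gamma(i)$ consist of the leaves of $i$ and the hub of its group. Call this structure a \emph{trap}, and let $\Gamma$ be the disjoint union of two traps. Its order is $m=O(n/\ln^2n)$.

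{\it Step 2: reversal.} An \emph{isolated star} is a set of $\Delta$ rows whose supports have one common column, are otherwise pairwise disjoint, and meet the support of no other row. Distinct isolated stars have disjoint rows and columns. Their expected number in the random $d$-pattern is
$$(1+o(1))\,n\,\frac{d^\Delta}{\Delta!}\,e^{-d(1+(d-1)\Delta)}.$$
Changing one row changes their number by at most $2d$. So with high probability there are at least $c'n$ of them, for a constant $c'>0$.

Let $K=\lfloor\ln n\rfloor$, so that $Km=o(n)$. Map the groups of $K$ instances of $\Gamma$, with their hubs and leaves, onto distinct isolated stars. Then extend the row and column maps injectively to the remaining indices. This shows that $\mathcal T_K$ has share $1-o(1)$.

By Lemma \ref{lm:reverse}, a set of patterns that does not reverse $\Gamma$ has share at most $o(1)+2/(K-1)$. For large $n$, the set $\mathcal F$ therefore contains a pattern with a copy $(\varphi,\psi)$ and a pattern with the copy $(\psi,\varphi)$.

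Let $P$ and $Q$ be stochastic matrices with these two patterns, weighted as follows. A row prescribed by the respective copy has exactly the $d$ prescribed columns in its support. It puts weight $\delta$ on each leaf and weight $1-(d-1)\delta\geq\delta$ on the hub. All other rows have equal weights.

{\it Step 3: escape takes long.} Consider the Markov chain on one trap that moves to each leaf with probability $\delta$ and to the hub otherwise. Start it in $L_0$ and stop it on reaching $L_h$. Let $V_t=\omega^j$ if the chain is in $L_j$ at time $t$. Before the chain stops,
$$\mathbb E[V_{t+1}\mid\text{past}]\leq(d-1)\delta\omega V_t+\max\{\omega^{-R}V_t,1\}\leq V_t+1.$$
Hence $\mathbb EV_k\leq k+1$, and the chain reaches $L_h$ by time $k$ with probability at most $(k+1)\omega^{-h}$.

Let $W$ be the alternating product $PQPQ\cdots$ of $k$ factors, and let $i$ be an index in the level $L_0$ of one trap. Row $\varphi(i)$ of $W$ is the distribution at time $k$ of a Markov chain that follows the chain above until it stops. The correspondence is through $\varphi$ at even times and through $\psi$ at odd times. This row therefore has mass at least $1-(k+1)\omega^{-h}$ on the image of its own trap.

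The two traps have disjoint images. Taking one starting index in each gives
$$\chi(W)\geq1-2(k+1)\omega^{-h},$$
which exceeds $\frac12$ whenever $k+1<\omega^h/4$. Finally, $\omega^h=n^{\ln\omega/\ln\mu-o(1)}$, so $T_\delta(\mathcal F)\geq n^{\nu-\epsilon}$ for large $n$. \hfill$\Box$

\section{Conclusion}\label{se:conclusion}

For stochastic matrices with a fixed number $d$ of positive entries per row, we have determined asymptotically how many patterns a consensus class can contain. Almost all patterns can be admitted exactly when $d\geq3$, and then a multiplicative form of Sarymsakov's condition admits them. No class that retains all Sarymsakov matrices admits more than a vanishing fraction. For $d\geq3$, we have also found the best exponent of the worst-case convergence time among sets of patterns with a nonvanishing share.

The results on size and time are asymptotic in $n$. They do not identify a largest class for a given $n$, or when patterns of all densities are counted together. It also remains open whether membership in $\mathcal M$, or in some other consensus class that contains almost all $3$-patterns, can be tested in polynomial time.

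\end{document}
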